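\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ren}{\mathbb{R}^n}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent(\textit{#1})}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On boundedness of iterates for minimization problems\\ with retractive directions}
\author{Claude}
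\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retractive directions can replace coercivity in proving that a nonconvex problem has a solution. We ask whether they can also replace it in keeping the iterates of first-order methods bounded. With the usual definition they cannot: we exhibit a polynomial in two variables, all of whose asymptotic directions are retractive, on which gradient descent escapes to infinity from an open set of starting points. The answer becomes positive when the retraction is uniform in its length. In that case we construct a polyhedral norm whose large balls the iterates cannot leave. For functions that are uniformly retractive in every direction, one norm serves any finite family, used in any order. We also prove two converses. As applications, we extend Meshulam's theorem on products of projections to sets defined by concave inequalities, and we show that the projected gradient method converges for every cubic polynomial that is bounded below on a polyhedron.
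\end{abstract}

\noindent\textbf{Keywords:} Retractive Directions, Bounded Iterates, Nonconvex Problems, Invariant Polytopes, Frank--Wolfe Theorem

\section{Introduction}

This paper concerns the behavior of first-order methods on the problem
\begin{equation}\label{P}
\inf_{x\in X}f(x),\tag{$P$}
\end{equation}
where $X\subseteq\ren$ is closed, $f$ is proper and closed, and the level sets may be unbounded. The existence theory for such problems goes back to the theorem of Frank and Wolfe~\cite{FW} on quadratic functions over polyhedra, which was extended to cubic polynomials in~\cite{ABS82}; see~\cite{Klatte,LLP} for later work. A general approach, developed in~\cite{BBGT,AT,BT}, requires that distant points can be pulled back without loss of feasibility or increase of cost. Rele and Nedi\'c~\cite{RN} collected the directions in which this is possible into cones $\cR(X)$ and $\cR(f)$. Under a mild growth assumption, they showed that \eqref{P} has a solution if
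\begin{equation}\label{R}
X_\infty\cap\cK(f)\subseteq\cR(X)\cap\cR(f),\tag{R}
\end{equation}
where $X_\infty$ and $\cK(f)$ are the asymptotic cones of $X$ and $f$.\footnote{The condition is also called necessary in~\cite{RN}. This cannot be taken literally, since a constant function on $\{x\in\re^2\mid x_2\ge x_1^2\}$ violates it. We do not use that assertion.}

Coercivity has a second use: it keeps descent methods bounded. Convergence theorems for nonconvex problems commonly assume boundedness, either of the iterates~\cite{ABS13} or of the gradient trajectories~\cite{Josz}. \emph{Does retractivity keep the iterates bounded?} The existence proofs give no indication. They pull a distant point back, whereas an algorithm never does so and might drift outward while its direction keeps changing. To our knowledge, the question has not been considered.

The closest boundedness results rest on polyhedral structure. For quadratic functions over polyhedra, convergence of gradient projection follows from an error bound~\cite{LT,Tuan}. Projections onto finitely many affine subspaces, taken in any order, generate bounded sequences~\cite{ADW,Meshulam}. This theorem was recently extended to polyhedra and to Hilbert spaces~\cite{BaT1,BaT2}, and to perturbed and averaged iterations~\cite{RC}; it fails for general convex sets~\cite{BaT1,RC}. Invariant convex sets for related recursions are constructed in~\cite{Adler,AH}, and invariant polytopes in~\cite{Harks}. We also prove boundedness by exhibiting an invariant polytope. The earlier constructions start from a given polytope or a finite set of increments, while our data have no such finite structure. The contributions are as follows.

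\smallskip\noindent
(1)~Introducing the cone of \emph{uniformly} retractive directions, and showing that it is the whole space for every cubic polynomial bounded below on a polyhedron (Section~\ref{sec-cones}).

\smallskip\noindent
(2)~Answering the question. The uniform version of \eqref{R} bounds the proximal point and projected gradient methods (Theorem~\ref{thm-descent}), and a similar result holds for several functions used in any order (Theorem~\ref{thm-family}). Condition \eqref{R} itself does not suffice, even for a polynomial on $\re^2$ (Theorem~\ref{thm-counter}).

\smallskip\noindent
(3)~Proving converses. Uniform retractivity is necessary for the invariant balls that we construct (Theorem~\ref{thm-nec}). For convex sets, retractivity is necessary for boundedness itself (Theorem~\ref{thm-convex}).

\smallskip\noindent
(4)~Extending the finite-dimensional boundedness theorems of~\cite{Meshulam,BaT1} from affine to concave inequalities, and the convergence of gradient projection on polyhedra from degree two to degree three, which is the largest possible degree (Section~\ref{sec-nonconv}).

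\smallskip
Section~\ref{sec-notation} fixes the notation, and Section~\ref{sec-cones} studies the new cone. Section~\ref{sec-main} contains the main results. Sections~\ref{sec-conv} and~\ref{sec-nonconv} specialize them to convex and to structured nonconvex problems.

\section{Notation and Terminology}\label{sec-notation}

We write $\|\cdot\|$ for the Euclidean norm and $\B_R$ for the closed ball of radius $R$ about the origin. Functions take values in $\re\cup\{+\infty\}$, and closed means lower semicontinuous. The indicator function of $X$ is $\delta_X$, and $P_X(x)$ is the set of points of $X$ nearest to $x$. The polar of a cone $Q$ is $Q^\circ=\{w\mid\ip wd\le0\text{ for all }d\in Q\}$. In problem \eqref{P} we assume that $X\cap\dom f\ne\emptyset$, and we put $F=f+\delta_X$ and $f^*=\inf F$.

\subsection{Asymptotic and Retractive Directions}

A sequence $\{x_k\}$ \emph{converges in the direction} $d$ if $x_k/t_k\to d$ for some $t_k\to+\infty$. For a unit vector $d$, this means that the sequence eventually lies in each of the open sets
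\[
W_\theta(d)=\Big\{x\;\Big|\;\|x\|>1/\theta,\ \big\|x/\|x\|-d\big\|<\theta\Big\},\qquad 0<\theta<1 .
\]
The asymptotic cone $X_\infty$ consists of the directions in which sequences of $X$ converge. For a closed convex set it is the recession cone. The asymptotic cone of $f$ is $\cK(f)=\{d\mid f_\infty(d)\le0\}$, where $f_\infty(d)=\liminf_{d'\to d,\,t\to\infty}f(td')/t$. It follows from the definitions that
\begin{equation}\label{eq-level}
\{x\in X\mid f(x)\le\gamma\}_\infty\subseteq X_\infty\cap\cK(f)\qquad\text{for all }\gamma\in\re.
\end{equation}

\begin{definition}[\cite{RN}]
A direction $d\in\cK(f)$ is \emph{retractive} if, for every $\{x_k\}\subset\dom f$ converging in the direction $d$ and every $\rho>0$, we have $f(x_k-\rho d)\le f(x_k)$ for all large $k$. These directions form a cone $\cR(f)$. We put $\cR(X)=\cR(\delta_X)$ and call $X$ \emph{retractive} if $\cR(X)=X_\infty$.
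\end{definition}

\subsection{Subgradients and Proximal Steps}

A vector $v$ is a regular subgradient of $\varphi$ at $x\in\dom\varphi$ if $\varphi(y)\ge\varphi(x)+\ip v{y-x}+o(\|y-x\|)$. The set $\partial\varphi(x)$ consists of the limits of regular subgradients at points $x_k\to x$ with $\varphi(x_k)\to\varphi(x)$; see~\cite{RW}. For $\alpha>0$, let
\[
\prox_{\alpha\varphi}(x)=\argmin_z\Big\{\varphi(z)+\frac1{2\alpha}\|z-x\|^2\Big\}.
\]
A \emph{proximal step} for $\varphi$ is a move from $x$ to any point of this set, with any $\alpha>0$. For $\varphi=\delta_X$ it is a projection. The definition of a regular subgradient gives
\begin{equation}\label{eq-prox}
z\in\prox_{\alpha\varphi}(x)\quad\Longrightarrow\quad x-z\in\alpha\,\partial\varphi(z).
\end{equation}
It also gives $\nabla f(x)\in\partial F(x)$ when $f$ is differentiable and $x\in X$.

\section{Cone of Uniformly Retractive Directions}\label{sec-cones}

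\subsection{Definition and Basic Properties}

We let the length of the retraction vary with $k$, and we drop the requirement that the direction be asymptotic.

\begin{definition}
A vector $d$ is a \emph{uniformly retractive direction} of $\varphi$ if, for every $\{x_k\}$ converging in the direction $d$ and every bounded sequence $\rho_k\ge0$,
\[
\varphi(x_k-\rho_kd)\le\varphi(x_k)\qquad\text{for all large }k.
\]
These directions form a cone $\cU(\varphi)$, and we put $\cU(X)=\cU(\delta_X)$. A function or a set is \emph{totally retractive} if this cone is $\ren$.
\end{definition}

Only sequences in $\dom\varphi$ need to be tested, so $\cU(\varphi)$ contains every $d\notin(\dom\varphi)_\infty$. Clearly $\cU(\varphi)\cap\cK(\varphi)\subseteq\cR(\varphi)$. Our counterpart of \eqref{R} is
\begin{equation}\label{U}
X_\infty\cap\cK(f)\subseteq\cU(f+\delta_X).\tag{U}
\end{equation}
It holds, in particular, if $X_\infty\cap\cK(f)\subseteq\cU(X)\cap\cU(f)$.

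\begin{lemma}\label{lem-nbhd}
A unit vector $d$ belongs to $\cU(\varphi)$ if and only if there is a $\theta$ such that
\begin{equation}\label{eq-nbhd}
\varphi(x-\rho d)\le\varphi(x)\qquad\text{for all }x\in W_\theta(d),\ \rho\in[0,1].
\end{equation}
In this case, $\ip vd\ge0$ for all $x\in W_\theta(d)$ and $v\in\partial\varphi(x)$.
\end{lemma}
\begin{proof}
If \eqref{eq-nbhd} fails for every $\theta$, then letting $\theta\to0$ produces sequences that violate the definition. Conversely, assume \eqref{eq-nbhd}, and let $\{x_k\}$ and $\{\rho_k\}$ be as in the definition. For large $k$ the segment $[x_k-\rho_kd,x_k]$ lies in $W_\theta(d)$, and we apply \eqref{eq-nbhd} to pieces of it of length at most one.

For a regular subgradient $v$ at $x\in W_\theta(d)$, relation \eqref{eq-nbhd} gives $0\ge-\rho\ip vd+o(\rho)$, so $\ip vd\ge0$. This inequality passes to limits because $W_\theta(d)$ is open.
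\end{proof}

Uniformity is automatic in two cases, which include convex sets and arbitrary cones.

\begin{proposition}\label{prop-auto}
If $\varphi$ is quasiconvex, or positively homogeneous of some degree $q$, then $\cR(\varphi)\subseteq\cU(\varphi)$.
\end{proposition}
\begin{proof}
Let $d\in\cR(\varphi)$ be a unit vector. As in the preceding proof, $\varphi(x-d)\le\varphi(x)$ on some $W_\theta(d)$. For quasiconvex $\varphi$ this implies \eqref{eq-nbhd}. In the homogeneous case, let $x\in W_\theta(d)$ and $0<\rho\le1$. Then $x/\rho\in W_\theta(d)$, so $\varphi(x-\rho d)=\rho^q\varphi(x/\rho-d)\le\rho^q\varphi(x/\rho)=\varphi(x)$.
\end{proof}

The next rules are uniform versions of rules familiar from~\cite{AT,BT}.

\begin{proposition}\label{prop-calc}
(a) Total retractivity is preserved by finite sums, maxima and minima, by products of nonnegative real-valued functions, and by precomposition with affine maps. For sets, it is preserved by finite unions and intersections, and by adding a compact set.

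(b) Polyhedra and complements of open convex sets are totally retractive.
\end{proposition}
\begin{proof}
(a) The first four operations are monotone in the function values, and this also covers unions and intersections. If $\{x_k\}$ converges in the direction $d$, then $\{Ax_k+b\}$ converges in the direction $Ad$, and $\{x_k-c_k\}$ converges in the direction $d$ for bounded $\{c_k\}$. The other two claims follow.

(b) Let $O$ be open and convex. If $d\in O_\infty$, then $O+\rho d\subseteq O$ for $\rho\ge0$, so $x\notin O$ implies $x-\rho d\notin O$. If $d\notin O_\infty$, then $x_k-\rho_kd$ is eventually outside $O$, since it converges in the direction $d$. This proves the claim for the complement of $O$. Closed halfspaces are a special case, and polyhedra are then covered by (a).
\end{proof}

\subsection{Polynomials of Degree at Most Three}

\begin{theorem}\label{thm-cubic}
Let $X$ be a nonempty polyhedron, and let $f$ be a polynomial of degree at most three that is bounded below on $X$. Then $f+\delta_X$ is totally retractive.
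\end{theorem}
\begin{proof}
Fix a unit vector $d\in X_\infty$ and write
\begin{equation}\label{eq-taylor}
f(x+td)=f(x)+b(x)t+a(x)t^2+ct^3 .
\end{equation}
Here $b=\ip{\nabla f}d$ has degree at most two, $a$ is affine and $c$ is constant. Differentiation in $t$ gives $b(x+td)=b(x)+2a(x)t+3ct^2$.

It suffices to show that $b(x_k)\ge0$ for large $k$ whenever $\{x_k\}\subset X$ converges in the direction $d$. Indeed, for bounded $\rho_k\ge0$ the segment $[x_k-\rho_kd,x_k]$ eventually lies in $X$ by Proposition~\ref{prop-calc}. By the mean value theorem, $f(x_k)-f(x_k-\rho_kd)=\rho_kb(x_k')$ for some $x_k'$ on this segment, and $\{x_k'\}$ also converges in the direction $d$.

The expression \eqref{eq-taylor} is at least $f^*$ for $x\in X$ and $t\ge0$, so $c\ge0$. If $c>0$, then $b(x_k)/\|x_k\|^2\to3c$ and we are done. Assume that $c=0$. Then $a\ge0$ on $X$, so $a$ attains its minimum $a_0\ge0$ over $X$ on a nonempty polyhedron $Y$. We claim that, for some $C_0>0$,
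\begin{equation}\label{eq-ba}
b(x)\ge-C_0(1+\|x\|)\,a(x)\qquad\text{for all }x\in X.
\end{equation}
Below, $C$ denotes constants independent of $x$.

\step{Step 1: The estimate holds on $Y$.}
If $a_0=0$, then $b\ge0$ on $Y$ by \eqref{eq-taylor}. If $a_0>0$, minimizing \eqref{eq-taylor} over $t\ge0$ gives
\[
b(x)\ge-2\sqrt{a_0(f(x)-f^*)}\ge-C(1+\|x\|)^{3/2}\qquad\text{for }x\in Y.
\]
Hence the quadratic part $b_2$ of $b$ is nonnegative on $Y_\infty$. Every $x\in Y$ has the form $x'+e$, with $x'$ in a fixed polytope and $e\in Y_\infty$. Thus $b(x)=b(x')+\ip{\nabla b(x')}e+b_2(e)\ge-C(1+\|x\|)$. Since $a=a_0>0$ on $Y$, this is the required estimate.

\step{Step 2: The estimate holds on $X$.}
Let $x\in X$ and $\bar x=P_Y(x)$. Then $\|\bar x\|\le C+\|x\|$, and Hoffman's error bound~\cite{Hoffman} gives $\|x-\bar x\|\le C(a(x)-a_0)$. Since $\nabla b$ is affine,
\[
b(x)\ge b(\bar x)-C(1+\|x\|)\|x-\bar x\|\ge-C_0(1+\|x\|)\big(a_0+(a(x)-a_0)\big).
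\]

\step{Step 3: Conclusion.}
Choose $\eta\in(0,1)$ with $C_0\eta<2(1-\eta)$. Put $t_k=\|x_k\|$ and $z_k=x_k-(1-\eta)t_kd$, so that $z_k/t_k\to\eta d$. Consider an inequality $\ip gx\le\beta$ defining $X$. If $\ip gd=0$, then $\ip g{z_k}=\ip g{x_k}$. Otherwise $\ip gd<0$ and $\ip g{z_k}\to-\infty$. Hence $z_k\in X$ for large $k$, and \eqref{eq-ba} yields
\[
b(x_k)=b(z_k)+2(1-\eta)t_k\,a(z_k)\ge a(z_k)\big[2(1-\eta)t_k-C_0(1+\|z_k\|)\big].
\]
The bracket is positive for large $k$, and $a(z_k)\ge0$.
\end{proof}

The device in Step~2, Hoffman's bound for the face on which an affine coefficient is minimal, is also used in the attainment proof of~\cite[Lemma~4.2]{LLP}.

\section{Main Results}\label{sec-main}

Given $\epsilon>0$, we look for a norm $p$ with
\begin{equation}\label{eq-close}
\|x\|\le p(x)\le(1+\epsilon)\|x\|\qquad\text{for all }x,
\end{equation}
and for a number $r$ such that each step of a method, from $x$ to $y$, satisfies
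\begin{equation}\label{L}
p(y)\le\max\{p(x),r\}.
\end{equation}
Relation \eqref{L} says that the $p$-balls of radius at least $r$ are invariant. By induction, a sequence of such steps obeys
\begin{equation}\label{eq-bound}
\|x_k\|\le\max\{(1+\epsilon)\|x_0\|,\,r\}\qquad\text{for all }k.
\end{equation}

\subsection{Sufficient Conditions for Bounded Iterates}

By Lemma~\ref{lem-nbhd}, a subgradient step cannot increase $\ip d\cdot$ inside some set $W_\theta(d)$. However, $\theta$ may depend on $d$ in an arbitrary way. The next lemma assembles finitely many of these linear functions into a norm, so that each is used only where it is valid.

\begin{lemma}\label{lem-norm}
Let $\epsilon>0$, and let a number $\theta(d)\in(0,1)$ be assigned to every unit vector $d$. There are a finite set $D$ of unit vectors and numbers $c_d>1$ such that
\[
p(x)=\max_{d\in D}c_d\ip dx
\]
is a norm satisfying \eqref{eq-close}, with the following property. If $y\ne0$ and $d\in D$ is active at $y$, meaning that $p(y)=c_d\ip dy$, then
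\[
\big\|y/\|y\|-d\big\|<\theta(d)\qquad\text{and}\qquad p(y)\le(1+\theta(d))\|y\|.
\]
\end{lemma}
\begin{proof}
Choose $c_d=c_{-d}>1$ so close to one that $c_d\le1+\min\{\epsilon,\theta(\pm d)\}$ and $2-2/c_d<\theta(\pm d)^2$. The open cap $\{u\mid\|u\|=1,\ c_d\ip du>1\}$ contains $d$, so these caps cover the unit sphere. Let $D=-D$ index a finite subcover. Then $p$ is even and sublinear, and $1<p(u)\le1+\epsilon$ for unit vectors $u$. If $d$ is active at $u$, then $c_d\ip du=p(u)>1$. Therefore $\|u-d\|^2<2-2/c_d<\theta(d)^2$, and $p(u)\le c_d\le1+\theta(d)$.
\end{proof}

This is a spherical form of the fact that, within a union of balls, each power cell lies in its own ball~\cite{Edels}.

\begin{theorem}\label{thm-norm}
Let $\varphi_1,\dots,\varphi_m$ be proper closed functions, and let $S\subseteq\ren$ satisfy $S_\infty\subseteq\bigcap_i\cU(\varphi_i)$. For every $\epsilon>0$ there are a polyhedral norm $p$ satisfying \eqref{eq-close} and numbers $\kappa\in(0,1/4)$ and $r>0$ with the following property. Relation \eqref{L} holds whenever $y\in S$ and $x-y$ is a nonnegative combination of subgradients $v_l\in\partial\varphi_{i_l}(z_l)$ taken at points with $\|z_l-y\|\le\kappa\|y\|$.
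\end{theorem}
\begin{proof}
For a unit vector $d\in S_\infty$, choose $\theta(d)$ so that \eqref{eq-nbhd} holds for all the $\varphi_i$. For a unit vector $d\notin S_\infty$, choose $\theta(d)$ so that $S\cap W_{\theta(d)}(d)=\emptyset$. Apply Lemma~\ref{lem-norm} to the numbers $\theta(d)/2$, and set
\[
\theta_0=\min_{d\in D}\theta(d),\qquad\kappa=\theta_0/4,\qquad r=2(1+\epsilon)/\theta_0 .
\]
Let $x,y$ be as in the statement, with $p(y)>r$, and let $d$ be active at $y$. Then $\|y\|>2/\theta_0$, so $y\in S\cap W_{\theta(d)}(d)$. Hence $d\in S_\infty$. Moreover,
\[
\|z_l\|\ge\tfrac34\|y\|>\frac1{\theta_0},\qquad
\Big\|\frac{z_l}{\|z_l\|}-d\Big\|<\frac{2\|z_l-y\|}{\|y\|}+\frac{\theta(d)}2\le\theta(d).
\]
Thus $z_l\in W_{\theta(d)}(d)$, and $\ip{v_l}d\ge0$ by Lemma~\ref{lem-nbhd}. It follows that $p(x)\ge c_d\ip dx\ge c_d\ip dy=p(y)$.
\end{proof}

We can now give the positive part of the answer.

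\begin{theorem}\label{thm-descent}
Assume \eqref{U}. Then \eqref{P} has a solution. Moreover, for all $\gamma\in\re$ and $\epsilon,\sigma>0$ there is an $r$ such that \eqref{eq-bound} holds for each of the following methods, started at any $x_0\in X$ with $f(x_0)\le\gamma$:
\begin{enumerate}
\item[(a)] the proximal point method $x_{k+1}\in\prox_{\alpha_kF}(x_k)$, with arbitrary $\alpha_k>0$;
\item[(b)] if $f$ is differentiable on $\ren$, the projected gradient method $x_{k+1}\in P_X(x_k-\alpha_k\nabla f(x_k))$, with any $\alpha_k>0$ for which
\begin{equation}\label{eq-dec}
f(x_{k+1})\le f(x_k)-\sigma\|x_{k+1}-x_k\|^2 .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\step{Step 1: A solution exists.}
This is the classical argument of~\cite{BBGT,AT}. For large $j$, let $u_j$ be a minimizer of $F$ over $\B_j$ of least norm. If $\{u_j\}$ is unbounded, then by \eqref{eq-level} a subsequence converges in a unit direction $d\in X_\infty\cap\cK(f)$. Far along it we have $F(u_j-d)\le F(u_j)$ and $\|u_j-d\|<\|u_j\|$, a contradiction. So $\{u_j\}$ has a cluster point. This point is a solution, because $F$ is closed and $F(u_j)\to f^*$. In particular, $f^*$ is finite.

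\step{Step 2: The iterates are bounded.}
Both methods remain in $S=\{x\in X\mid f(x)\le\gamma\}$, and $S_\infty\subseteq\cU(F)$ by \eqref{eq-level}. Part (a) follows from \eqref{eq-prox} and Theorem~\ref{thm-norm} applied to $F$.

In part (b) we have $\dom F=X$, so $\cU(F)\subseteq\cU(X)$. Apply Theorem~\ref{thm-norm} to $F$ and $\delta_X$. By \eqref{eq-prox},
\[
x_k-x_{k+1}\in\alpha_k\,\partial F(x_k)+\partial\delta_X(x_{k+1}),
\]
and by \eqref{eq-dec}, $\|x_k-x_{k+1}\|\le M:=\sqrt{(\gamma-f^*)/\sigma}$. Hence \eqref{L} holds for this step if $\|x_{k+1}\|\ge M/\kappa$. It holds for the remaining steps once $r$ is increased to at least $(1+\epsilon)M/\kappa$.
\end{proof}

When several functions are used in turn, no objective value need decrease, and any direction may be visited. For totally retractive functions the conclusion persists.

\begin{theorem}\label{thm-family}
Let $\varphi_1,\dots,\varphi_m$ be proper, closed and totally retractive, and let $\epsilon>0$.
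\begin{enumerate}
\item[(a)] For each $\bar\lambda\in[1,2)$ there are a polyhedral norm $p$ satisfying \eqref{eq-close} and an $r$ such that \eqref{L} holds for all relaxed proximal steps
\[
y=x+\lambda(z-x),\qquad z\in\prox_{\alpha\varphi_i}(x),\quad\alpha>0,\quad0\le\lambda\le\bar\lambda,\quad1\le i\le m .
\]
\item[(b)] There are a polyhedral norm $p$ satisfying \eqref{eq-close} and a $\kappa'>0$ with the following property. For each $M>0$ there is an $r$ such that \eqref{L} holds for all proximal steps of the $\varphi_i$, and for all steps $y=x-\alpha v$ with $\alpha>0$, $v\in\conv\partial\varphi_i(x)$ and $\|\alpha v\|\le M+\kappa'\|x\|$.
\end{enumerate}
In each case, every sequence of such steps, taken in any order, satisfies \eqref{eq-bound}.
\end{theorem}
\begin{proof}
(a) Since norms are convex, it suffices to treat $\lambda=\bar\lambda$. We claim that for each unit vector $d$ there is a $\theta(d)$ such that all these steps satisfy
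\begin{equation}\label{eq-claim}
y\in W_{\theta(d)}(d),\quad\|x\|\le(1+\theta(d))\|y\|\quad\Longrightarrow\quad\ip d{x-y}\ge0 .
\end{equation}
Otherwise there are steps $(x_k,z_k,y_k)$, for one index $i$, with $\ip d{x_k-y_k}<0$ and
\[
t_k:=\|y_k\|\to\infty,\qquad y_k/t_k\to d,\qquad x_k/t_k\to u,\qquad\|u\|\le1 .
\]
Then $z_k/t_k$ converges to some $w$, and $d=w+(1-\lambda)v$, where $v=u-w$. We have
\begin{equation}\label{eq-w}
\ip w{x_k-z_k}\ge0\qquad\text{for large }k.
\end{equation}
This is trivial if $w=0$, and otherwise it follows from \eqref{eq-prox} and Lemma~\ref{lem-nbhd} for the direction $w/\|w\|$. Consequently $\ip wv\ge0$, and the relation
\[
0\ge\|u\|^2-\|d\|^2=2\lambda\ip wv+\lambda(2-\lambda)\|v\|^2
\]
forces $v=0$ and $w=d$. Now \eqref{eq-w} gives $\ip d{x_k-y_k}=\lambda\ip w{x_k-z_k}\ge0$. This contradiction proves the claim.

Apply Lemma~\ref{lem-norm} to these numbers $\theta(d)$, and put $r=(1+\epsilon)/\min_{d\in D}\theta(d)$. Suppose that a step has $p(y)>\max\{p(x),r\}$, and let $d$ be active at $y$. Then $y\in W_{\theta(d)}(d)$ and $\|x\|\le p(x)<p(y)\le(1+\theta(d))\|y\|$. By \eqref{eq-claim}, $p(x)\ge c_d\ip dx\ge p(y)$, a contradiction.

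(b) Apply Theorem~\ref{thm-norm} with $S=\ren$, and put $\kappa'=\kappa/4$. Proximal steps are covered by \eqref{eq-prox}. For a subgradient step, $\|x-y\|\le M+\kappa'\|y\|+\kappa'\|x-y\|$, so $\|x-y\|\le2M+\kappa\|y\|/2$. Thus Theorem~\ref{thm-norm} applies if $\|y\|\ge4M/\kappa$, and it remains to increase $r$ to at least $4(1+\epsilon)M/\kappa$.
\end{proof}

The constants in these theorems come from a finite subcover, and we give no estimate of their size.

\subsection{Uniformity Cannot Be Dropped}

The following polynomial has a valley that descends toward infinity. The valley narrows as it recedes, so a retraction of fixed length eventually jumps out of it, while gradient steps remain inside.

\begin{theorem}\label{thm-counter}
Let $X=\re^2$, and consider the polynomial of degree eight
\[
f(\xi,\eta)=\int_1^{\xi\eta}u(u-1)(u-1+\eta^2)\,du+\frac{\eta^8}8 .
\]
It is bounded below, and $\cK(f)=\cR(f)=\re\times\{0\}$, so \eqref{R} holds. There is a set $\Omega$ with nonempty interior such that, for every $x_0\in\Omega$ and $\alpha\in(0,1/2]$, the iterates $x_{k+1}=x_k-\alpha\nabla f(x_k)$ satisfy \eqref{eq-dec} with $\sigma=1$, and $\|x_k\|\to\infty$.
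\end{theorem}
\begin{proof}
Write $s=\xi\eta$ and $f=G(s,\eta)$.

\step{Step 1: The asymptotic cone.}
As a polynomial in $s$ and $\omega=\eta^2$, the function $G$ has degree four and leading form $s^4/4+\omega s^3/3+\omega^4/8$. This form is positive definite, because $|\omega s^3|/3\le s^4/4+\omega^4/12$. Hence $f\ge c\eta^8-C$ for some $c,C>0$. So $f$ is bounded below, and $f_\infty(d)=+\infty$ if $d_2\ne0$. Since $f$ is constant on the line $\eta=0$, we obtain $\cK(f)=\re\times\{0\}$.

\step{Step 2: The asymptotic directions are retractive.}
As $f$ is even, it suffices to consider $d=(1,0)$. Fix $\rho>0$, and let $\xi\to\infty$ with $\eta=o(\xi)$. We may assume that $\eta\ne0$. Then
\[
f(\xi,\eta)-f(\xi-\rho,\eta)=\eta^4\int_{\xi-\rho}^\xi t\Big(t-\frac1\eta\Big)\Big(t-\frac1\eta+\eta\Big)dt .
\]
If $\eta<0$, all roots of the integrand are less than $|\eta|$, and $|\eta|<\xi-\rho$ for large $\xi$. If $\eta>0$, the largest root is $1/\eta$. Thus the integrand is nonnegative unless $0<\eta<1/(\xi-\rho)$. In that case, with $\mu=1/\eta-\eta/2$, the integral equals
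\[
\int_{\xi-\rho}^\xi t\Big((t-\mu)^2-\frac{\eta^2}4\Big)dt\ge(\xi-\rho)\frac{\rho^3}{12}-\frac{\xi\rho}{4(\xi-\rho)^2},
\]
which is positive for large $\xi$.

\step{Step 3: An invariant region.}
Put $\tau=\xi^2(1-\xi\eta)$ and $\Omega=\{(\xi,\eta)\mid\xi\ge\xi_*,\ 0\le\tau\le1/2\}$, where $\xi_*\ge2$ will be taken large. All $O$-terms below are uniform in $\tau\in[0,1/2]$ and $\alpha\in(0,1/2]$. On $\Omega$ we have $s=1-\tau\xi^{-2}$ and $\eta=s/\xi$. From
\[
G_s=s(s-1)(s-1+\eta^2),\qquad G_\eta=\tfrac13\eta(s-1)^2(2s+1)+\eta^7
\]
we find that $-\nabla f=(-\eta G_s,\,-\xi G_s-G_\eta)=(a,b)$, where
\[
a=s^2\tau(s^2-\tau)\xi^{-5},\qquad
b=s\tau(s^2-\tau)\xi^{-3}-\tfrac13s(2s+1)\tau^2\xi^{-5}-s^7\xi^{-7}.
\]
Let $\xi^+=\xi+\alpha a$ and $\eta^+=\eta+\alpha b$, and put $q=\xi^+/\xi=1+\alpha\,O(\xi^{-6})$. The new value of $\tau$ is
\begin{align*}
\tau^+&=q^2\big(\tau-\alpha\xi^2\eta a-\alpha q\xi^3b\big)\\
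&=\tau\big[1-\alpha\big(1-\tau+O(\xi^{-2})\big)\big]+\alpha\xi^{-4}\big(1+O(\xi^{-2})\big).
\end{align*}
For large $\xi_*$ the square bracket lies in $[0,1-\alpha/4]$, and
\[
\frac\alpha2\xi^{-4}\le\tau^+\le\frac12-\frac\alpha8+2\alpha\xi^{-4}\le\frac12,\qquad a\ge\frac\tau4\xi^{-5}.
\]
Hence the iterates stay in $\Omega$, their first coordinates $\xi_k$ are nondecreasing, and $\xi_{k+1}-\xi_k\ge\alpha^2\xi_k^{-9}/8$ for $k\ge1$. Therefore $\xi_k\to\infty$.

\step{Step 4: Sufficient decrease.}
On $\Omega$ we have $G_{ss}=(1-2\tau)\xi^{-2}+O(\xi^{-4})$, $G_{s\eta}=O(\xi^{-3})$, and $G_s,G_{\eta\eta}=O(\xi^{-4})$. The chain rule gives $\nabla^2f=\operatorname{diag}(0,1-2\tau)+O(\xi^{-2})$, so $\|\nabla^2f\|\le2$ on $\Omega$ for large $\xi_*$. Step~3 applies to all smaller stepsizes, so the segment $[x_k,x_{k+1}]$ lies in $\Omega$. By Taylor's formula, $f(x_{k+1})\le f(x_k)-(1/\alpha-1)\|x_{k+1}-x_k\|^2$, and $1/\alpha-1\ge1$.
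\end{proof}

\subsection{Total Retractivity Is Necessary for a Common Norm}

No further function that is bounded below can be added to the class in Theorem~\ref{thm-family}. This remains true if arbitrary norms are allowed and the other functions are indicators of lines.

\begin{theorem}\label{thm-nec}
Let $\varphi$ be proper, closed and bounded below. Then $\varphi$ is totally retractive if and only if, for every finite family of lines, there are a norm $p$ and an $r$ such that \eqref{L} holds for all proximal steps of $\varphi$ and all projections onto these lines.
\end{theorem}
\begin{proof}
If $\varphi$ is totally retractive, Theorem~\ref{thm-family} provides $p$ and $r$. For the converse, fix a unit vector $d$ and a basis $e_1,\dots,e_{n-1}$ of $d^\perp$. Take $p$ and $r$ for the lines $a+\re d$ with $a\in E=\{0,\pm e_1,\dots,\pm e_{n-1}\}$.

\step{Step 1: The norm is linear near $d$.}
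Fix $t>0$ so large that $p(a+td)>r$ for all $a\in E$. Each point $a+td$ is the projection of all the others onto its own line, so by \eqref{L} they all have the same norm. By convexity, $p\le p(td)$ on $td+\conv E$. This set is symmetric about $td$, so convexity also forces equality. By homogeneity, $p(x)=p(d)\ip dx$ on a cone $C$ that has $d$ in its interior. Since $p$ is convex, $p(y)\ge p(d)\ip dy$ for all $y$. Therefore \eqref{L} implies
\begin{equation}\label{eq-flat}
\ip d{u-y}\ge0\qquad\text{if }u\in C,\ p(u)\ge r,\ y\in\prox_{\alpha\varphi}(u).
\end{equation}

\step{Step 2: The direction $d$ is uniformly retractive.}
Let $\varphi_\alpha(u)=\min_y\{\varphi(y)+\|y-u\|^2/(2\alpha)\}$. The minimum is attained, and $\varphi_\alpha\to\varphi$ pointwise as $\alpha\downarrow0$~\cite[Theorem~1.25]{RW}. For $u,y$ as in \eqref{eq-flat} and $h\ge0$,
\[
\varphi_\alpha(u-hd)\le\varphi(y)+\frac{\|u-y-hd\|^2}{2\alpha}\le\varphi_\alpha(u)+\frac{h^2}{2\alpha}.
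\]
Choose $\theta$ so that $[x-d,x]\subset C\cap\{p\ge r\}$ for all $x\in W_\theta(d)$. For such $x$ and for $\rho\in[0,1]$, applying the last inequality $N$ times with $h=\rho/N$ gives $\varphi_\alpha(x-\rho d)\le\varphi_\alpha(x)+\rho^2/(2\alpha N)$. Letting $N\to\infty$ and then $\alpha\downarrow0$, we obtain \eqref{eq-nbhd}.
\end{proof}

\section{Implications for Convex Sets}\label{sec-conv}

By Proposition~\ref{prop-auto}, a convex set is totally retractive exactly when it is retractive in the sense of~\cite{RN}. For such sets the converse can be stated in terms of the iterates alone.

\begin{theorem}\label{thm-convex}
For a nonempty closed convex set $X$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cR(X)=X_\infty$.
\item[(b)] $X$ is the sum of a compact convex set and a polyhedral cone.
\item[(c)] For every finite family of proper closed totally retractive functions, every sequence generated by their proximal steps and by projections onto $X$, in any order, is bounded.
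\end{enumerate}
\end{theorem}
\begin{proof}
If (b) holds, then $X$ is totally retractive by Proposition~\ref{prop-calc}. This gives (a), and it gives (c) by Theorem~\ref{thm-family}.

Assume (a). For each unit vector $d$ choose $\theta(d)\le1/2$ so that $(X\cap W_{\theta(d)}(d))-d\subseteq X$ if $d\in X_\infty$, and $X\cap W_{\theta(d)}(d)=\emptyset$ otherwise. Finitely many of these sets $W_{\theta(d)}(d)$ cover the complement of some ball $\B_R$. Let $Q$ be the convex cone generated by those of their directions that lie in $X_\infty$. We have $\|z-d\|<\|z\|$ on $W_{1/2}(d)$. Hence, for $x\in X$, the point of least norm in $X\cap(x-Q)$ lies in $\B_R$. Thus $X=(X\cap\B_R)+Q$, which is (b).

It remains to construct an unbounded sequence when (a) and (b) fail. After a translation we may assume that $0\in X$, so that $K:=X_\infty\subseteq X$.

\step{Step 1: A family of functions that steers the iterates.}
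Let $Q$ be a polyhedral cone, and let $O$ be an open set with $O+Q\subseteq O$ and $O_\infty\subseteq Q$. For each $w$ in a finite set of generators of $Q^\circ$, define
\[
\psi_w(x)=e^{-\ip wx}\quad\text{for }x\in O,\qquad\psi_w(x)=0\quad\text{for }x\notin O.
\]
This function is closed. If $d\in Q$, then $\psi_w(x-\rho d)\le\psi_w(x)$ for all $x$ and all $\rho\ge0$. If $d\notin Q$, then $\psi_w$ eventually vanishes along every sequence converging in the direction $d$. So $\psi_w$ is totally retractive.

We claim that, if $[x,y]\subset O$ and $y-x\in Q^\circ$, then finitely many proximal steps of these functions lead from $x$ to $y$. The segment can be replaced by a broken line in $O$ whose edges point along generators. It therefore suffices to treat one edge, with direction $w$. Let $z$ and $z'=z+hw$, with $h>0$, lie on the edge, and put $\alpha=he^{\ip w{z'}}$. Then $z'$ minimizes the convex function $e^{-\ip w\cdot}+\|\cdot-z\|^2/(2\alpha)$, with value at most $e^{-\ip wz}$. The complement of $O$ is at a positive distance from the edge. For small $h$, uniformly in $z$, the quadratic term exceeds $e^{-\ip wz}$ on that complement. Hence $z'\in\prox_{\alpha\psi_w}(z)$, and the claim follows.

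\step{Step 2: The case where $K$ is polyhedral.}
Use Step~1 with $Q=K$ and $O=X+\operatorname{int}\B_1$. Fix $R>0$. Since (b) fails, some $z\in X$ lies outside the closed convex set $(X\cap\B_R)+K$. By separation, there is a $w\in K^\circ$ with $\ip w{z-x}\ge1$ for all $x\in X\cap\B_R$. Choose $h>0$ with $h\|w\|<1$ and $h\|w\|^2\le1$. From any $x\in X$ we can move to $x+hw$ and then to $x^+=P_X(x+hw)$. As long as $x\in\B_R$,
\[
\|x^+-z\|^2\le\|x+hw-z\|^2\le\|x-z\|^2-h .
\]
So the iterates leave $\B_R$ after finitely many steps. Doing this successively for $R=1,2,\dots$ gives an unbounded sequence.

\step{Step 3: The case where $K$ is not polyhedral.}
By the implication (a)$\Rightarrow$(b), the cone $K$ is not retractive. So there are a unit vector $d\in K$, a $\rho>0$, points $v_j\in K$ and numbers $s_j\to\infty$ with $u_j:=v_j/s_j\to d$ and $v_j-\rho d\notin K$. Since $K+\re_+d\subseteq K$, we have $u_j-d/2\notin K$ for large $j$. For each such $j$, the point $t(u_j-d/2)$ is outside $X$ for all large $t$, whereas $tu_j\in X$.

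Call $\ip dx$ the height of $x$, and let $x_\perp$ be the component of $x$ orthogonal to $d$. Put $t_i=6\cdot2^i$, and let $j(i)\to\infty$ so slowly that $t_i(u_{j(i)}-d/2)\notin X$ for all large $i$. Write the line $L_i=t_iu_{j(i)}+\re d$ as $a_i+\re d$ with $a_i\perp d$. Then $\|a_i\|=o(2^i)$ and $L_i\cap X\neq\emptyset$. For $i\ge i_0$, say, every point of $L_i\cap X$ has height greater than $t_i(\ip d{u_{j(i)}}-1/2)\ge2^{i+1}$. Define the open convex sets
\[
O_i=\Big\{x\;\Big|\;\ip dx>2^i,\ \|x_\perp\|<1+2\max_{i_0\le l\le i}\|a_l\|\Big\},\qquad i\ge i_0 .
\]
Their widths are $o(2^i)$, so Step~1 applies with $Q=\re_+d$ and $O=\bigcup_iO_i$.

Starting in $O_i$, project alternately onto $L_i$ and $X$. A projection onto $L_i$ from a point of $O_i$ is a move orthogonal to $d$ within $O_i$, so Step~1 realizes it by proximal steps. The next projection, onto $X$, does not decrease the height, since $d\in X_\infty$. It moves the point by at most $\|a_i\|$, since $\re_+d\subseteq X$. Hence the iterates remain in $O_i$. Alternating projections onto two intersecting closed convex sets in $\ren$ converge to a common point~\cite{BB}. As $L_i\cap X\subset O_{i+1}$, the iterates enter $O_{i+1}$ after finitely many steps. Continuing with $i+1,i+2,\dots$ gives an unbounded sequence.
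\end{proof}

Convexity is needed for the implication (c)$\Rightarrow$(a). The set $\mathbb Z\subset\re$ is not retractive. It satisfies (c), because for every large integer $N$ the interval $[-N,N]$ is invariant under rounding and, by Theorem~\ref{thm-family}, under the proximal steps.

\section{Implications for Nonconvex Problems}\label{sec-nonconv}

\subsection{Sets Given by Concave Inequalities}

\begin{corollary}\label{cor-proj}
Let each of the nonempty sets $X_1,\dots,X_m$ be a finite union of sets of the form $\{x\mid g_j(x)\le0,\ j=1,\dots,q\}$, with concave functions $g_j:\ren\to\re$. Let $\bar\lambda\in[1,2)$ and $\epsilon>0$. Then there is an $r$ such that \eqref{eq-bound} holds for every sequence
\[
x_{k+1}\in(1-\lambda_k)x_k+\lambda_kP_{X_{i_k}}(x_k),\qquad\lambda_k\in[0,\bar\lambda],\quad i_k\in\{1,\dots,m\}.
\]
\end{corollary}
\begin{proof}
Each set $\{g_j>0\}$ is open and convex, so the $X_i$ are closed and, by Proposition~\ref{prop-calc}, totally retractive. Apply Theorem~\ref{thm-family}(a) to their indicator functions.
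\end{proof}

The sets need not have a common point, and any nearest point may be chosen. With affine $g_j$ we recover the finite-dimensional boundedness theorems of~\cite{Meshulam} and~\cite[Theorem~2.5]{BaT1}. We do not recover the sharper bound $\|x_0\|+C$ known for affine subspaces, or the Hilbert space results in~\cite{BaT1,BaT2}. The proof in~\cite{BaT1} passes to the affine hulls of finitely many faces, so it does not apply to a set such as $\{x\in\re^2\mid x_2\le x_1^2\}$.

\subsection{Polynomial Objective Functions}

Fix $\bar\alpha,\sigma>0$. The projected gradient method \emph{with backtracking} tries $\alpha_k=\bar\alpha,\bar\alpha/2,\bar\alpha/4,\dots$ and accepts the first trial point that satisfies \eqref{eq-dec}.

\begin{theorem}\label{thm-conv}
Let $f$ be a polynomial and $X$ a nonempty closed semialgebraic set satisfying \eqref{U}. Then, from every $x_0\in X$, the projected gradient method with backtracking converges to a point $\bar x$ with $0\in\partial F(\bar x)$, and $\sum_k\|x_{k+1}-x_k\|<\infty$. In particular, this holds whenever $X$ is a finite union of polyhedra, $f$ has degree at most three, and $f$ is bounded below on $X$.
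\end{theorem}
\begin{proof}
Let $x\in X$ and $y\in P_X(x-\alpha\nabla f(x))$. Comparing $y$ with the feasible point $x$ gives
\[
\ip{\nabla f(x)}{y-x}\le-\frac{\|y-x\|^2}{2\alpha},\qquad\|y-x\|\le2\alpha\|\nabla f(x)\|.
\]
When $x$ ranges over a bounded set, $x$ and all its trial points lie in a fixed ball, on which $\nabla f$ has a Lipschitz constant $L$. The test \eqref{eq-dec} is then passed as soon as $1/\alpha\ge L+2\sigma$. So the method is well defined. Its iterates are bounded by Theorem~\ref{thm-descent}, and consequently $\inf_k\alpha_k>0$. The vectors
\[
w_{k+1}=\nabla f(x_{k+1})-\nabla f(x_k)+\frac{x_k-x_{k+1}}{\alpha_k}\in\partial F(x_{k+1})
\]
therefore satisfy $\|w_{k+1}\|\le C\|x_{k+1}-x_k\|$.

We now use~\cite[Theorem~2.9]{ABS13}. For a proper closed semialgebraic $F$, it states that a sequence with sufficient decrease and with this subgradient bound has finite length and converges to a point where $0\in\partial F$, provided that some subsequence satisfies $x_{k_j}\to\bar x$ and $F(x_{k_j})\to F(\bar x)$. Such a subsequence exists, since $\{x_k\}$ is bounded, $X$ is closed and $f$ is continuous.

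In the special case, $F$ is a minimum of finitely many functions covered by Theorem~\ref{thm-cubic}. It is totally retractive by Proposition~\ref{prop-calc}, so \eqref{U} holds.
\end{proof}

Theorems~\ref{thm-cubic} and~\ref{thm-descent} also give another proof of the attainment theorems of~\cite{FW,ABS82}. More generally, a function $\min_{1\le l\le q}(f_l+\delta_{Y_l})$, with polyhedra $Y_l$ and polynomials $f_l$ of degree at most three, is totally retractive as soon as it is bounded below. By Theorem~\ref{thm-family}, the incremental proximal method for finitely many such functions has bounded iterates, for all stepsizes and all orders.

The final example shows that degree three cannot be replaced by degree four.

\begin{example}
Let $X=\re^2$, and consider the classical polynomial $f(\xi,\eta)=(\xi\eta-1)^2+\eta^2\ge0$. Its only stationary point is the origin, where $f=1$. Start the method at a point where $f<1$, such as $(2,1/2)$. If the iterates were bounded, the proof of Theorem~\ref{thm-conv} would produce a stationary point with $f<1$. Hence they are unbounded.\qed
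\end{example}

\end{document}
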